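# A short proof of the latent-dimension bound for generative models of multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard, Gobet and Pachebat showed that a one-layer ReLU network fed with $N$ independent unit Fréchet variables can approximate any $d$-variate stable tail dependence function (stdf) with an error of order $N^{-1/(d-1)}$. Their argument quantizes the distribution underlying the stdf. We give a shorter proof, based on interpolation. By Carathéodory's theorem, $N$ latent variables are enough to match the target exactly on a grid of $N$ points, and Jensen's inequality shows that two stdfs which agree on the grid are close everywhere. The resulting bound is explicit, holds for every $N$, and has both the rate and the leading constant of the original one.

**Keywords:** Generative modeling, extremes, stable tail dependence function, interpolation

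**MSC2020:** 60G70, 68T07, 41A25

## 1 Introduction

**Statement of the problem.** A simulator used for stress testing or climate risk has to reproduce the way in which several variables become large together. For a random vector in $\mathbb R^d$, this information is carried by the stable tail dependence function (stdf). A generative model outputs $\mathcal G(\boldsymbol Z)$, where $\mathcal G$ is a neural network and $\boldsymbol Z$ is a latent noise of dimension $N$. The question is how large $N$ must be in order that

$$\text{stdf of }\mathcal G(\boldsymbol Z)\ \approx\ \text{stdf of the target}.$$

The main theorem of Girard, Gobet and Pachebat [GGP24, Theorem 2.12] states that, with unit Fréchet noise and a single layer, the uniform error can be brought below a quantity equivalent to $C(d)N^{-1/(d-1)}$. This note gives a simpler proof of that theorem.

**State of the art.** Three lines of work are relevant. The first identifies the tail dependence of linear combinations of independent heavy-tailed factors, see [EKS12, Lemma 6.1], [CT19, Corollary 1] and [BB25, Proposition 2.6]. Proposition 2.3 below is a known result of this kind, which we prove directly.

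A second line shows that models with finitely many factors are dense among all tail dependence structures, see [FMN13] and [CT19, Proposition 4], and [Mol08] for the convex-geometric viewpoint. The rate in [GGP24] is obtained by representing the stdf by a random vector, called a generator, and quantizing that vector. The proof relies on a characterization of max-domains of attraction by homogeneous functions [FF21, Theorem 4.4], on the existence of generators with constant sup-norm [Fal19, Theorem 1.7.1], and on the asymptotics of optimal quantization [GL00, Lemma 10.6 and Theorem 10.7]. Our comparisons refer to this preprint; we have not seen the full text of the journal version [GGP25].

The third line, closest to our method, matches finitely many dependence coefficients exactly. The values of a stdf on $\{0,1\}^d$, known as extremal coefficients, can be reproduced with $2^d-1$ factors [ST02]. Yuen, Stoev and Cooley [YSC20, Theorems 3.1 and 3.2] show that one atom per constraint suffices when optimizing an extreme Value-at-Risk under constraints on these coefficients. The general principle, that finitely many integrals can be matched by finitely many atoms, is a classical use of Carathéodory's theorem [Ric57, Tch57]. We do not know of an earlier derivation of the uniform rate from it.

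**Our contributions.** We discretize the argument of the stdf instead of its generator. The three tools of the original proof then become unnecessary. The only result used without proof is the textbook spectral representation, and a representation of this form is already part of the statement of [GGP24, Theorem 2.12]. The constraint on the margins, which quantization does not preserve, becomes one of the interpolation conditions. We also obtain a non-asymptotic bound.

**Organization of the paper.** Section 2 states the results and compares the two proofs, and Section 3 concludes. Appendix A recalls Carathéodory's theorem with its proof. Appendix B contains the proofs of the results.

**Notations.**

- The dimension satisfies $d\ge2$. We write $[n]=\{1,\dots,n\}$, and $\#S$ for the number of elements of $S$.
- Vectors and matrices are in bold. The canonical basis of $\mathbb R^d$ is $\boldsymbol e_1,\dots,\boldsymbol e_d$, and $\mathbf 1=(1,\dots,1)$.
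- Inequalities, inverses, the maximum of two vectors and the integer part $\lfloor\cdot\rfloor$ act coordinate by coordinate.
- A matrix is *row-stochastic* if its entries are non-negative and each row sums to one.

## 2 Reproducing tail dependence by interpolation: Theory

### 2.1 Measuring tail dependence

**Definition 2.1** ([HF06, Section 6.1]). Let $\boldsymbol X$ have a continuous distribution function (cdf) $F$ on $\mathbb R^d$, with margins $F_i$, lying in a max-domain of attraction. Its stdf is

$$\ell_F(\boldsymbol x)=\lim_{t\to\infty}t\,\mathbb P\big(1-F_i(X_i)\le x_i/t\ \text{ for some } i\in[d]\big),\qquad \boldsymbol x\in(0,\infty)^d.$$

**Proposition 2.2** (Spectral representation, [HF06, Remark 6.1.16]). *For such an $F$, there is a random vector $\boldsymbol\Gamma$ with values in $\Delta=\{\boldsymbol\gamma\ge\mathbf 0:\sum_i\gamma_i=d\}$ such that $\mathbb E[\boldsymbol\Gamma]=\mathbf 1$ and*

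$$\ell_F(\boldsymbol x)=\mathbb E\Big[\max_{i\in[d]}\Gamma_ix_i\Big].\tag{2.1}$$

Here $\boldsymbol\Gamma/d$ follows the spectral probability measure. Formula (2.1) extends $\ell_F$ to $[0,\infty)^d$, with $\ell_F(\boldsymbol e_i)=1$. It also shows that $\ell_F$ is

$$\text{non-decreasing, subadditive and 1-homogeneous.}\tag{2.2}$$

Any function satisfying (2.2) is convex.

### 2.2 One-layer networks

The latent noise $\boldsymbol Z=(Z_1,\dots,Z_N)$ has independent unit Fréchet coordinates: $\mathbb P(Z_k\le z)=e^{-1/z}$ for $z>0$. A one-layer ReLU network with parameter $\theta=(\boldsymbol W,\boldsymbol b)\in\Theta=\mathbb R^{d\times N}\times\mathbb R^d$ is the map

$$\mathcal G_{\theta,N}(\boldsymbol z)=\max\{\boldsymbol W\boldsymbol z+\boldsymbol b,\mathbf 0\}.$$

We write $\ell_{\mathcal G_{\theta,N}}$ for the stdf of $\mathcal G_{\theta,N}(\boldsymbol Z)$. We shall only need $\boldsymbol b=\mathbf 0$ and $\boldsymbol W$ row-stochastic, in which case the output is $\boldsymbol W\boldsymbol Z$. For a non-negative matrix $\boldsymbol W$, set

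$$\ell_{\boldsymbol W}(\boldsymbol x)=\sum_{k\in[N]}\max_{i\in[d]}W_{ik}x_i,\qquad \boldsymbol x\in[0,\infty)^d.$$

This function is continuous and satisfies (2.2). Moreover, $\ell_{\boldsymbol W}(\boldsymbol e_i)$ is the sum of the $i$th row of $\boldsymbol W$.

### 2.3 Approximation results for the stdf

We first identify the stdf of the output.

**Proposition 2.3.** *If $\boldsymbol W$ is row-stochastic, then $\boldsymbol W\boldsymbol Z$ has a continuous cdf lying in a max-domain of attraction, and its stdf is $\ell_{\boldsymbol W}$.*

Next, each interpolation condition costs one latent variable.

**Proposition 2.4.** *Let $F$ be as in Definition 2.1. Let $S\subset[0,\infty)^d$ contain $\boldsymbol e_1,\dots,\boldsymbol e_d$ and have at most $N$ elements. Then there is a row-stochastic $d\times N$ matrix $\boldsymbol W$ such that $\ell_{\boldsymbol W}=\ell_F$ on $S$.*

We apply this to the grid

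$$S_m=\Big\{\boldsymbol x\in\{0,\tfrac1m,\tfrac2m,\dots,1\}^d:\ \|\boldsymbol x\|_\infty=1\Big\},\qquad \#S_m=(m+1)^d-m^d,$$

where $m\ge1$ is an integer. The grid contains $\boldsymbol e_1,\dots,\boldsymbol e_d$ and $\mathbf 1$. It has mesh $1/m$ and about $dm^{d-1}$ points, which explains the exponent in the main result.

**Theorem 2.5.** *Let $F$ be a continuous cdf on $\mathbb R^d$ lying in a max-domain of attraction, and let $N\ge1$. Let $m\ge0$ be the largest integer such that $(m+1)^d-m^d\le N$. Then there is $\theta\in\Theta$ such that*

$$\sup_{\boldsymbol x\in(0,\infty)^d}\frac{|\ell_F(\boldsymbol x)-\ell_{\mathcal G_{\theta,N}}(\boldsymbol x)|}{\|\boldsymbol x\|_\infty}\ \le\ \epsilon(N):=\frac{\ell_F(\mathbf 1)}{\max(1,2m)}.\tag{2.3}$$

*As $N\to\infty$,*

$$\epsilon(N)\sim C(d)\,N^{-1/(d-1)},\qquad C(d)=\tfrac12\,\ell_F(\mathbf 1)\,d^{1/(d-1)}.\tag{2.4}$$

This gives [GGP24, Theorem 2.12], with the same hypotheses, noise and architecture. In addition, when $N\ge2^d-1$ the network constructed in the proof reproduces all the extremal coefficients exactly, because $S_m$ contains $\{0,1\}^d\setminus\{\mathbf 0\}$.

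**Remark 2.6** (The constant). The constant in [GGP24, Section B.3] is $\ell_F(\mathbf 1)\,d^{1/(d-1)}\,Q$. Here $Q=\lim_n n^{1/(d-1)}r_n$, and $r_n$ is the least radius for which $n$ sup-norm balls cover $[0,1]^{d-1}$. Comparing volumes gives $n(2r_n)^{d-1}\ge1$, with equality when $n$ is a $(d-1)$th power. Hence $Q=1/2$, and the two constants coincide.

**Remark 2.7** (The margins). The coordinates of a quantized generator need not have mean one, so inserting it in (2.1) need not give a stdf. The quantization proof therefore requires a renormalization step, which does not affect the rate but is not carried out in [GGP24, Section B.3]. One remedy is to put the atoms at the barycentres of the cells. The immediate estimate then involves the diameter of the cells instead of their radius, which doubles the constant. In our proof, the normalization is just interpolation at $\boldsymbol e_1,\dots,\boldsymbol e_d$.

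## 3 Conclusion

The latent-dimension bound follows from two facts: a layer with $N$ inputs interpolates a stdf on a grid of $N$ points, and the values on that grid determine a stdf to within a multiple of the mesh. Like the original theorem, the result concerns representation and does not address training. We make no claim that the exponent is optimal.

## A Theoretical background

We use the following classical result, see [Roc70, Section 17].

**Theorem A.1** (Carathéodory). *Let $K$ be a compact subset of a real affine space of dimension $n-1$, and let $\boldsymbol\xi$ be a random vector with values in $K$. Then $\mathbb E[\boldsymbol\xi]$ is a convex combination of $n$ points of $K$, not necessarily distinct.*

*Proof.* Consider a convex combination $\sum_kp_k\boldsymbol v_k$ of more than $n$ points of $K$. These points satisfy a non-trivial relation $\sum_kc_k\boldsymbol v_k=\mathbf 0$ with $\sum_kc_k=0$. Replacing $p_k$ by $p_k-\tau c_k$, where $\tau=\min\{p_k/c_k:c_k>0\}$, removes one point and keeps a convex combination with the same value.

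Thus every finite convex combination belongs to the set of convex combinations of $n$ points of $K$, which is compact. The mean $\mathbb E[\boldsymbol\xi]$ is a limit of finite convex combinations, so it belongs to this set too. □

## B Proofs of claims

### B.1 Proof of Proposition 2.3

We use the classical "single big jump" argument [Fel71, Section VIII.8]. Let $\boldsymbol Y=\boldsymbol W\boldsymbol Z$. For $\boldsymbol y\ge\mathbf 0$, $\boldsymbol y\ne\mathbf 0$, put $P(\boldsymbol y)=\mathbb P(\max_iy_iY_i\ge1)$. We first show that

$$P(\boldsymbol y)\sim\ell_{\boldsymbol W}(\boldsymbol y)\qquad\text{as }\boldsymbol y\to\mathbf 0.\tag{B.5}$$

Set $a_k=\max_iW_{ik}y_i$ and $s=\sum_ka_k=\ell_{\boldsymbol W}(\boldsymbol y)$, so that $s>0$ and $s\to0$. We have

$$\max_{k}a_kZ_k\ \le\ \max_iy_iY_i\ \le\ \sum_ka_kZ_k.$$

The left-hand side is at least $1$ with probability $1-e^{-s}$. Let $\delta\in(0,1)$. If the right-hand side is at least $1$, then either one of its terms is at least $1-\delta$, or two of its terms are at least $\delta/N$. Independence and the inequality $\mathbb P(a_kZ_k\ge u)\le a_k/u$ give

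$$1-e^{-s}\ \le\ P(\boldsymbol y)\ \le\ \frac{s}{1-\delta}+\Big(\frac{Ns}{\delta}\Big)^2.$$

The choice $\delta=s^{1/3}$ proves (B.5).

No row of $\boldsymbol W$ is zero, so the cdf $H_i$ of $Y_i$ is continuous and increases strictly from $0$ to $1$ on $(0,\infty)$. In particular, $\boldsymbol Y$ has a continuous cdf. Fix $\boldsymbol x\in(0,\infty)^d$. By (B.5),

$$\mathbb P(\boldsymbol Y\le t\boldsymbol x)^t=\big(1-P(1/(t\boldsymbol x))\big)^t\underset{t\to\infty}{\longrightarrow}e^{-\ell_{\boldsymbol W}(1/\boldsymbol x)}.$$

The limit is the cdf of $(\max_kW_{ik}Z_k)_{i\in[d]}$, so $\boldsymbol Y$ lies in a max-domain of attraction.

For $t>\|\boldsymbol x\|_\infty$, define $\boldsymbol y=\boldsymbol y(t)$ by $1-H_i(1/y_i)=x_i/t$. Then $\boldsymbol y\to\mathbf 0$ as $t\to\infty$. Since $\ell_{\boldsymbol W}(\boldsymbol e_i)=1$, (B.5) gives $x_i/t=P(y_i\boldsymbol e_i)\sim y_i$, that is, $t\boldsymbol y\to\boldsymbol x$. The probability in Definition 2.1, written for $\boldsymbol Y$, equals $P(\boldsymbol y)$, and

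$$tP(\boldsymbol y)\sim\ell_{\boldsymbol W}(t\boldsymbol y)\longrightarrow\ell_{\boldsymbol W}(\boldsymbol x).\qquad\square$$

### B.2 Proof of Proposition 2.4

Zero columns do not change $\ell_{\boldsymbol W}$, so we may assume that $\#S=N$. Consider the continuous map

$$\Phi:\Delta\to\mathbb R^S,\qquad\Phi(\boldsymbol\gamma)=\Big(\max_{i\in[d]}\gamma_ix_i\Big)_{\boldsymbol x\in S}.$$

The coordinates indexed by $\boldsymbol e_1,\dots,\boldsymbol e_d$ sum to $d$, so the compact set $\Phi(\Delta)$ lies in an affine space of dimension $N-1$. By Theorem A.1,

$$\mathbb E[\Phi(\boldsymbol\Gamma)]=\sum_{k\in[N]}p_k\,\Phi(\boldsymbol\gamma^{(k)})$$

for some $p_k\ge0$ and $\boldsymbol\gamma^{(k)}\in\Delta$. Let $\boldsymbol W$ have columns $p_k\boldsymbol\gamma^{(k)}$. By (2.1), the coordinate $\boldsymbol x\in S$ of this identity reads $\ell_F(\boldsymbol x)=\ell_{\boldsymbol W}(\boldsymbol x)$. Taking $\boldsymbol x=\boldsymbol e_i$ shows that the $i$th row of $\boldsymbol W$ sums to one. □

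### B.3 Proof of Theorem 2.5

The next lemma passes from the grid to the whole orthant. It rounds all coordinates with a single uniform variable, a standard device which underlies the Lovász extension [Lov83].

**Lemma B.1.** *Let $m\ge1$. If $f,g:[0,\infty)^d\to[0,\infty)$ satisfy (2.2) and agree on $S_m$, then*

$$|f(\boldsymbol x)-g(\boldsymbol x)|\le\frac{f(\mathbf 1)}{2m}\,\|\boldsymbol x\|_\infty\qquad\text{for all }\boldsymbol x\ge\mathbf 0.$$

*Proof.* By homogeneity, assume that $\|\boldsymbol x\|_\infty=1$. Let $U$ be uniform on $[0,1)$ and put

$$\boldsymbol V=\frac1m\lfloor m\boldsymbol x+U\mathbf 1\rfloor.$$

Each $V_i$ belongs to $\{0,1/m,\dots,1\}$, and $V_i=1$ when $x_i=1$. Hence $\boldsymbol V\in S_m$. Moreover $\boldsymbol V\le\boldsymbol x+(U/m)\mathbf 1$, and $\mathbb E[\boldsymbol V]=\boldsymbol x$ because $\mathbb E\lfloor a+U\rfloor=a$ for every real $a$. Jensen's inequality for $g$, followed by (2.2) for $f$, gives

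$$g(\boldsymbol x)\le\mathbb E[g(\boldsymbol V)]=\mathbb E[f(\boldsymbol V)]\le f(\boldsymbol x)+\frac{\mathbb E[U]}{m}f(\mathbf 1)=f(\boldsymbol x)+\frac{f(\mathbf 1)}{2m}.$$

Since $\mathbf 1\in S_m$, we have $f(\mathbf 1)=g(\mathbf 1)$, and the roles of $f$ and $g$ can be exchanged. □

We now prove the theorem. Suppose first that $m\ge1$. Proposition 2.4 provides a row-stochastic $\boldsymbol W$ with $\ell_{\boldsymbol W}=\ell_F$ on $S_m$. For $\theta=(\boldsymbol W,\mathbf 0)$, Proposition 2.3 gives $\ell_{\mathcal G_{\theta,N}}=\ell_{\boldsymbol W}$, and Lemma B.1 gives (2.3).

If $m=0$, let $\boldsymbol W$ have one column equal to $\mathbf 1$ and the others zero. Then $\ell_{\boldsymbol W}(\boldsymbol x)=\|\boldsymbol x\|_\infty\le\ell_F(\boldsymbol x)\le\ell_F(\mathbf 1)\|\boldsymbol x\|_\infty$, so (2.3) holds again.

Finally, the definition of $m$ and the mean value theorem give $dm^{d-1}\le N<d(m+2)^{d-1}$. Therefore $m\sim(N/d)^{1/(d-1)}$, which proves (2.4). ■

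## References

[BB25] A. Boulin and A. Bücher. Structured linear factor models for tail dependence, 2025. arXiv:2507.16340.

[CT19] D. Cooley and E. Thibaud. Decompositions of dependence for high-dimensional extremes. *Biometrika*, 106(3):587–604, 2019. Numbering as in arXiv:1612.07190.

[EKS12] J. H. J. Einmahl, A. Krajina, and J. Segers. An M-estimator for tail dependence in arbitrary dimensions. *The Annals of Statistics*, 40(3):1764–1793, 2012.

[Fal19] M. Falk. *Multivariate Extreme Value Theory and D-Norms*. Springer, 2019.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[FF21] M. Falk and T. Fuller. New characterizations of multivariate max-domain of attraction and D-norms. *Extremes*, 24(4):849–879, 2021.

[FMN13] A.-L. Fougères, C. Mercadier, and J. P. Nolan. Dense classes of multivariate extreme value distributions. *Journal of Multivariate Analysis*, 116:109–129, 2013.

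[GGP24] S. Girard, E. Gobet, and J. Pachebat. Deep generative modeling of multivariate dependent extremes. Preprint hal-04700084.

[GGP25] S. Girard, E. Gobet, and J. Pachebat. HTGAN: heavy-tail GAN for multivariate dependent extremes via latent-dimensional control. *International Journal of Computer Mathematics*, accepted 2025.

[GL00] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, 2000.

[HF06] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[Lov83] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[Mol08] I. Molchanov. Convex geometry of max-stable distributions. *Extremes*, 11:235–259, 2008.

[Ric57] H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3:147–162, 1957.

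[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[ST02] M. Schlather and J. Tawn. Inequalities for the extremal coefficients of multivariate extreme value distributions. *Extremes*, 5:87–102, 2002.

[Tch57] V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bulletin des Sciences Mathématiques*, 81:123–134, 1957.

[YSC20] R. Yuen, S. Stoev, and D. Cooley. Distributionally robust inference for extreme Value-at-Risk. *Insurance: Mathematics and Economics*, 92:70–89, 2020. Numbering as in arXiv:1902.05853.
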